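# A Second Threshold for Many Weak Instruments in Group Designs with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mikusheva and Sun (2022) show that a constant treatment effect is strongly identified by $K$ instruments once the concentration parameter $\mu^2$ outgrows $\sqrt K$. We determine how far this extends when effects differ across instruments. The design has $K$ groups of $m$ independent observations, and effects and error variances have known bounds. Let $d=\min\{m,\log K\}$. There is a second threshold, of order $K/d$ if the signs of the first-stage coefficients are unknown and $K/d^3$ if they are known. Between the two thresholds, every consistently estimable feature of the normalized distribution of first-stage and reduced-form coefficients is a function of its first two moments. Above the second threshold, the whole distribution is estimable. With unknown signs and a bound $\kappa$ on the coefficient of variation of the absolute first stages, the minimax error for the local average treatment effect is of order $\min\{1,\sqrt{K/(d\mu^2)}\}$. Between the thresholds it converges to $\min\{1,\kappa\}$ times the bound on the effects.

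**Key words:** many instruments, weak identification, heterogeneous effects, minimax lower bounds.

**JEL classification codes:** C14, C26, C55.

## 1 Introduction

Many instruments often arise from interacting one source of exogenous variation with many covariate cells, as in Angrist and Krueger (1991). Mikusheva and Sun (2022), henceforth MS, call identification strong in such designs when $\mu^2/\sqrt K\to\infty$. They show that this condition is necessary and sufficient for consistent testing of a constant effect, and they supply a pre-test for it. The pre-test is now also used when effects vary across cells (Słoczyński, 2026). There is then more than one parameter to identify, and it is unclear which ones the condition covers.

This paper asks what cannot be learned under the MS condition, how much additional strength removes the obstacle, and what follows for the local average treatment effect (LATE). We study $K$ groups of equal size $m$, with independent errors and known bounds on effects and variances. We call the distribution across groups of the first-stage and reduced-form coefficients, rescaled by the root mean square first stage, the *profile*. Put $d=\min\{m,\log K\}$. Let $\gamma=1$ if the first-stage signs are unknown and $\gamma=3$ if they are known.

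Our main result is a lower bound. If $\mu^2=o(K/d^\gamma)$, then *any* two profiles with the same first and second moments become indistinguishable after a vanishing perturbation. Those moments are already estimated by two sample means and the three jackknife quadratic forms of MS. Consequently, throughout the range
$$\sqrt K\ll\mu^2\ll K/d^\gamma ,\tag{1}$$
no procedure consistently recovers a feature of the profile that these five statistics leave undetermined.

The range cannot be enlarged in order. If $\mu^2\gg K/d^\gamma$, a higher-order version of the jackknife estimates the entire profile. Consider, for example, averages of group effects with continuous positive weights that depend on the rescaled first stage and grow at most quadratically. With unknown signs, the estimand of the jackknife instrumental variable estimator (JIVE) is the only such average that is estimable in range (1). All of them are estimable above it, at profiles with no mass at a zero first stage.

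Finally, we study the LATE with unknown signs and a bound $\kappa$ on the coefficient of variation of the absolute first stages. We obtain its minimax rate at every strength and its exact limiting minimax risk in range (1). For $\kappa\le1$, truncated JIVE is asymptotically minimax for the LATE in that range, although it is inconsistent for it.

**Relation to the Literature.** JIVE is due to Angrist et al. (1999), and Chao et al. (2012) prove its consistency above $\sqrt K$. Angrist and Imbens (1995) and Kolesár (2013) interpret the estimand under heterogeneity. Evdokimov and Kolesár (2018), Boot and Nibbering (2024) and Yap (2025) develop inference for estimands of this type, and Yap also proves optimality among unbiased tests built from the three quadratic forms. These papers take the estimand as given. Słoczyński (2026, Remark 3.6) suggests recovering the LATE by estimating the first-stage signs and leaves the properties of that method open. Theorem 3 limits what any such method can achieve.

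Our tools come from nonparametric statistics. The duality between moment matching and polynomial approximation is from Lepski et al. (1999) and Cai and Low (2011). Approximating around a pilot estimate follows Han et al. (2018), and perturbing distant tails recalls Bahadur and Savage (1956). The closest results are those of Tian et al. (2017) and Vinayak et al. (2019). For a population of binomial parameters they obtain the Wasserstein rate $(md)^{-1/2}$ over a range of $m$, from which the order $K/d$ can be anticipated. The preprint *Replication Counts for Estimating a Distribution of Means* also studies that kind of problem under a variance bound. A minimax rate requires one hard pair of distributions. We show that every pair with equal second-order moments is hard, all the way up to the threshold. This is what allows us to classify estimands and compute an exact risk.

Section 2 discusses applications. Section 3 gives the model and the lower bound, and Section 4 gives the matching estimator. Section 5 treats the LATE and Section 6 concludes. Proofs are in the Appendix.

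## 2 Heterogeneous Effects: Empirical Practice

Consider an experiment in which a fair coin encourages take-up of a binary treatment. Encouragement moves everyone in cell $j$ in the same direction, but the direction may depend on the cell. Let $\pi_j$ be the first stage, and let $\beta_j$ be the average effect for the share $|\pi_j|$ of the cell that responds. With equal cells, the JIVE estimand and the average effect for all responders are
$$\beta_{\rm JIVE}=\frac{\sum_j\pi_j^2\beta_j}{\sum_j\pi_j^2},\qquad \beta_{\rm LATE}=\frac{\sum_j|\pi_j|\beta_j}{\sum_j|\pi_j|}.$$

The two can be far apart. Suppose that 81 of every 82 cells have $|\pi_j|=a$ and $\beta_j=1$, and the remaining cell has $|\pi_j|=9a$ and $\beta_j=-1$. Let both first-stage signs be equally frequent in each type of cell. Then $\beta_{\rm JIVE}=0$ and $\beta_{\rm LATE}=0.8$. Reversing all effects gives $\beta_{\rm LATE}=-0.8$ and leaves the first two moments unchanged. By Theorem 1, no test separates small neighborhoods of these populations when $\mu^2=o(K/d)$, however large $\mu^2/\sqrt K$ is.

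If all $\pi_j$ are known to be nonnegative, pooling the cells estimates the LATE. The difficulty then moves to other targets. One is the unweighted mean of the $\beta_j$, which equals the average treatment effect under the extrapolation assumption of Angrist and Fernández-Val (2013). Its threshold is $K/d^3$.

The conventional first-stage $F$ statistic therefore keeps a role. Under homoscedasticity, $F-1$ estimates $\mu^2/K$ in units of the first-stage variance. The natural index for the LATE with unknown signs is thus $(F-1)d$. For bounded $m$, the second threshold is the condition $\mu^2/K\to\infty$ familiar from two-stage least squares (Chao and Swanson, 2005). Our results determine orders of magnitude and do not supply a numerical cut-off.

## 3 Limits to Identification with Many Instruments

We use the MS model with group indicators as instruments and group-specific effects:
$$Y_{ji}=\beta_jX_{ji}+e_{ji},\qquad X_{ji}=\pi_j+v_{ji},\qquad j=1,\dots,K,\quad i=1,\dots,m.\tag{2}$$
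The sample size is $N=mK$. Limits are taken as $K\to\infty$, and $m\ge2$ may depend on $K$ in any way. Throughout, $K\ge 8$.

**Assumption 1.** *The pairs $(e_{ji},v_{ji})$ are independent with mean zero, $|\beta_j|\le1$, $\mathrm{Var}(X_{ji})\le1$ and $\mathrm{Var}(Y_{ji})\le1$.*

Other known bounds are handled by rescaling. The errors need not be identically distributed, even within a group.

Write $\theta=(\pi_j,\beta_j)_{j\le K}$ and $\rho_j=\beta_j\pi_j$. Let $\mu^2=m\sum_j\pi_j^2>0$ and $\tau^2=\mu^2/N$. The jackknife concentration measure of MS equals $(1-1/m)\mu^2$. The profile is
$$G_\theta=\frac1K\sum_{j=1}^K\delta_{(\pi_j/\tau,\;\rho_j/\tau)} .$$

We treat two cases together.

- With *unknown signs*, $\pi_j\in\mathbb R$. We set $\gamma=1$ and $\mathcal C=\{(u,r):|r|\le|u|\}$.
- With *known signs*, $\pi_j\ge0$. We set $\gamma=3$ and $\mathcal C=\{(u,r):|r|\le u\}$.

Let $\mathcal G$ be the set of distributions on $\mathcal C$ with $\int u^2dG=1$, under the topology of weak convergence. Its free moments of degree at most two are
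$$M(G)=\int(u,\ r,\ ur,\ r^2)\,dG .$$

A sequence of models satisfying Assumption 1 *approaches $G\in\mathcal G$ at strength $s_K$* if $\mu^2/s_K\to1$ and $G_\theta\Rightarrow G$. An *estimand* is a map $T$ from a subset $\mathcal G_T$ of $\mathcal G$ to a metric space. It is *learnable at strength $s_K$* if some estimator converges in probability to $T(G)$ along every sequence that approaches any $G\in\mathcal G_T$ at that strength.

The lower bound needs only the *binary model*
$$\mathbb P\{X_{ji}=x,\ Y_{ji}=y\}=\tfrac14(1+\pi_jx+\rho_jy),\qquad x,y\in\{-1,1\},\quad|\pi_j|\le\tfrac12 .\tag{3}$$
Section 7.1 shows that (3) is an experiment of the kind described in Section 2.

**Theorem 1.** *Let $s_Kd^\gamma/K\to0$, and let $G_0,G_1\in\mathcal G$ satisfy $M(G_0)=M(G_1)$. For every sequence of tests $\psi_K$ there are sequences of binary models $\theta_{0,K}$ and $\theta_{1,K}$, approaching $G_0$ and $G_1$ at strength $s_K$, such that*
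$$\limsup_{K\to\infty}\big(\mathbb E_{\theta_{1,K}}\psi_K-\mathbb E_{\theta_{0,K}}\psi_K\big)\le0 .$$
*Hence every estimand learnable at strength $s_K$ depends on $G$ only through $M(G)$. If $m\ge\log K$, the binary models may be replaced by models with Gaussian reduced-form errors and a fixed, known, nonsingular covariance matrix $\Omega$ whose diagonal entries are at most one.*

The Gaussian case has the same error structure as Theorem 1 of MS. The obstacle therefore comes from neither heteroscedasticity nor an unknown error law.

The proof alters a vanishing share of the groups, which together carry a vanishing share of $\mu^2$. The alteration equalizes all moments up to a degree of order $d$, after which the likelihoods almost coincide. The altered first stages may be much larger than $\tau$, so the theorem does not cover a model that bounds $\max_j|\pi_j|/\tau$ in advance. They are nevertheless small enough to be hidden by noise.

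The exponent $\gamma$ comes from approximation theory. A polynomial of degree $d$ resolves distances of order $1/d$ in the middle of an interval and $1/d^2$ at an endpoint. Knowing the signs places the origin at an endpoint.

## 4 A Higher-Order Jackknife

Let $V_{ji}=(X_{ji},Y_{ji})'$. Up to scale, the three quadratic forms of MS are the entries of
$$\widehat S=\frac1{N(m-1)}\sum_j\sum_{i\ne l}V_{ji}V_{jl}' .$$
Put $\hat\tau=|\widehat S_{11}|^{1/2}$ and
$$\widehat M=\big(\bar X/\hat\tau,\ \bar Y/\hat\tau,\ \widehat S_{12}/\widehat S_{11},\ \widehat S_{22}/\widehat S_{11}\big).$$
The third coordinate is JIVE. Estimators are defined arbitrarily when $\widehat S_{11}=0$.

The jackknife multiplies two independent observations to estimate a square without bias. To pass the second threshold, we multiply a number of independent block means proportional to $d$.

### 4.1 Estimation of Lipschitz averages

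Let $W_{ji}$ be independent scalars with means $\lambda_j$ and variances at most a known $\sigma^2$. For a 1-Lipschitz function $f$ we estimate $F=K^{-1}\sum_jf(\lambda_j)$.

We use Jackson's linear operator $J_n$ (DeVore and Lorentz, 1993, Chapters 7 and 8). It maps a 1-Lipschitz function $g$ on $[-1,1]$ to a polynomial of degree at most $n$ such that, on that interval,
$$\max|J_ng|\le\max|g|,\qquad|J_ng(x)-g(x)|\le C\Big(\frac{\sqrt{1-x^2}}n+\frac1{n^2}\Big).\tag{4}$$

Set $n=\lfloor d/6\rfloor$. If $n=0$, let $\hat f_j$ be $f$ evaluated at the group mean. Otherwise put $L=10\sigma\sqrt{6n/m}$ and proceed in each group as follows.

1. Form $3n-1$ disjoint blocks of $\lfloor m/(3n)\rfloor$ observations.
2. Let $\tilde\lambda_j$ be the median of $2n-1$ of the block means, as in Nemirovsky and Yudin (1983). Set $c_j=\tilde\lambda_j$, or $c_j=\max\{\tilde\lambda_j,L\}$ if the $\lambda_j$ are known to be nonnegative.
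3. Let $g_j(x)=\{f(c_j+Lx)-f(c_j)\}/L$, and write $J_ng_j(x)=\sum_{k=0}^na_{jk}x^k$.
4. With $\bar W_{j1},\dots,\bar W_{jn}$ the remaining block means, set
$$\hat f_j=f(c_j)+L\sum_{k=0}^na_{jk}\prod_{l=1}^k\frac{\bar W_{jl}-c_j}L .$$

The estimator is $\widehat F=K^{-1}\sum_j\hat f_j$.

**Lemma 1.** *For an absolute constant $C$, we have $\mathbb E|\widehat F-F|\le C\sigma/\sqrt{md}$. If all $\lambda_j\ge0$ and the nonnegative version is used, then*
$$\mathbb E|\widehat F-F|\le C\big(\sqrt{\bar\lambda\delta}+\delta\big),\qquad\delta=\frac\sigma{\sqrt{md^3}},\quad\bar\lambda=\frac1K\sum_j\lambda_j .$$

Two moments of the errors suffice. Each block enters a product at most once, and the median has enough moments to offset the growth of the polynomial.

### 4.2 What can be learned

**Theorem 2.** *Let Assumption 1 hold in model (2).*

*(a) If $\mu^2/\sqrt K\to\infty$, then $\hat\tau/\tau\to^p1$ and $\widehat M-M(G_\theta)\to^p0$.*

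*(b) If $s_Kd^\gamma/K\to\infty$, then every continuous estimand, including $G$ itself, is learnable at strength $s_K$. The estimator does not depend on $s_K$.*

Part (a) is the standard argument for JIVE and is included for completeness. Part (b) shows that the threshold in Theorem 1 has the right order in both cases.

We now apply the two theorems to weighted averages. Let $w$ be a continuous function of the admissible values of $u$ that is positive for $u\ne0$, with $w(u)/(1+u^2)$ bounded. On profiles with no mass at $u=0$, define
$$T_w(G)=\frac{\int w(u)(r/u)\,dG}{\int w(u)\,dG}.$$
This is the limit of $\sum_jw(\pi_j/\tau)\beta_j\big/\sum_jw(\pi_j/\tau)$ along sequences approaching $G$.

**Corollary 1.** *If $s_K/\sqrt K\to\infty$ and $s_Kd^\gamma/K\to0$, then $T_w$ is learnable at strength $s_K$ if and only if $w(u)=a_1u+a_2u^2$ for constants $a_1,a_2$. With unknown signs, this means $w(u)\propto u^2$. If $s_Kd^\gamma/K\to\infty$, every $T_w$ is learnable.*

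No average in this class has an intermediate threshold. This holds even for smooth weights such as $u^2/(1+u^2)$.

## 5 The Local Average Treatment Effect

In this section the signs are unknown. For $G\in\mathcal G$, define
$$\beta_{\rm LATE}=\frac{\int\mathrm{sgn}(u)\,r\,dG}{\int|u|\,dG},\qquad b=\int ur\,dG,\qquad h^2=\int r^2dG-b^2,\qquad\mathrm{cv}^2=\Big(\int|u|\,dG\Big)^{-2}-1 .$$
All four are continuous on $\mathcal G$. At $G_\theta$, the number $b$ is the JIVE estimand and $h$ is the standard deviation of the effects under the JIVE weights. The number $\mathrm{cv}$ is the coefficient of variation of the $|\pi_j|$.

Let $\mathcal P(s,\kappa)$ be the set of models satisfying Assumption 1 with $\mu^2\ge s$ and $\mathrm{cv}\le\kappa$. Define the minimax risk
$$R_K(s,\kappa)=\inf_{\hat\beta}\ \sup_{\mathcal P(s,\kappa)}\mathbb E|\hat\beta-\beta_{\rm LATE}| .$$

**Theorem 3.** *Fix $\kappa>0$.*

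*(a) There are positive constants $c_\kappa,C_\kappa,K_\kappa$ such that, for all $K\ge K_\kappa$, $m\ge2$ and $s>0$,*
$$c_\kappa\min\Big\{1,\sqrt{\frac K{ds}}\Big\}\le R_K(s,\kappa)\le C_\kappa\min\Big\{1,\sqrt{\frac K{ds}}\Big\}.$$
*The upper bound is attained by an estimator that uses neither $s$ nor $\kappa$.*

*(b) If $s_K/\sqrt K\to\infty$ and $s_Kd/K\to0$, then $R_K(s_K,\kappa)\to\min\{1,\kappa\}$. The limit is attained by JIVE truncated to $[-1,1]$ when $\kappa\le1$, and by the constant zero when $\kappa\ge1$.*

By part (a), the LATE is uniformly consistently estimable on $\mathcal P(s_K,\kappa)$ exactly when $s_K$ outgrows
$$\frac K{\log K}+\frac{K^2}N .$$
Part (b) says that the limiting risk is flat across range (1). Once $\kappa\ge1$, the data do not reduce it at all.

Bounds remain available in this range. Lemma 5 in the Appendix shows that $|\beta_{\rm LATE}-b|\le h\cdot\mathrm{cv}$. The quantity $h^2$ is estimated by $\widehat S_{22}/\widehat S_{11}-(\widehat S_{12}/\widehat S_{11})^2$. This is the jackknife AR numerator evaluated at JIVE, divided by the numerator of the MS pre-test. By Theorem 2(a), the bounds $b\pm\kappa h$ are therefore consistently estimable. Andrews et al. (2025) make a related use of overidentification statistics to measure the spread of estimates. The next result shows that no valid interval can uniformly improve on these bounds.

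**Theorem 4.** *Let $\kappa>0$ and $s_Kd/K\to0$. Suppose the intervals $I_K$ cover $\beta_{\rm LATE}$ with probability at least $1-\alpha-o(1)$, uniformly on $\mathcal P(s_K,\kappa)$. Fix $b_*$ and $h_*>0$ with $b_*^2+h_*^2\le1$. Let $[l_0,l_1]$ lie in the interior of*
$$[b_*-\kappa h_*,\ b_*+\kappa h_*]\cap[-1,1].$$
*Then there is a sequence of models in $\mathcal P(s_K,\kappa)$ with $(b,h)\to(b_*,h_*)$ along which*
$$\liminf_{K\to\infty}\mathbb P\{I_K\supset[l_0,l_1]\}\ge1-2\alpha .$$

## 6 Conclusion

In balanced group designs with bounded effects and variances, the condition $\mu^2/\sqrt K\to\infty$ identifies the first two moments of the profile. No further feature becomes learnable before $\mu^2$ reaches the order $K/d^\gamma$, and every continuous feature is learnable beyond it. We have not classified general estimands when $\mu^2d^\gamma/K$ has a finite positive limit. Nor does the lower bound impose the additional restriction, common in judge designs, that all groups share one marginal treatment effect curve.

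## 7 Appendix with Proofs

The letter $C$ denotes absolute constants whose value may change. Put $p=1$ for unknown signs and $p=2$ for known signs, so that $\gamma=2p-1$. For a signed measure $\nu$ on $\mathcal C$, write $\|\nu\|_*=\int(1+u^2)\,d|\nu|$.

In the binary model let $D=\min\{m,\lceil2\log K\rceil\}$ and $c_0=1/7$. In the Gaussian model, where $m\ge\log K$, let $D=\lceil2\log K\rceil$ and $c_0=\sqrt{\lambda_{\min}(\Omega)}/7$. In both cases $2\le d\le D\le3d$.

**Proof of Theorem 1.** We use Lemmas 2 and 4 below. Put $\tau_K=\sqrt{s_K/N}$ and
$$\Lambda=\frac{c_0\sqrt{D/m}}{\tau_KD^p}=c_0\sqrt{\frac K{s_KD^\gamma}}\to\infty .$$

We first reduce to compact supports. By Tchakaloff's theorem (Bayer and Teichmann, 2006), a finite measure with finite second moments, concentrated on a Borel set, has the same moments of degree at most two as some finitely supported measure on that set. For $a=0,1$, replace the restriction of $G_a$ to $\{|u|>t\}$ by such a measure. The result $H_a\in\mathcal G$ has compact support and satisfies $M(H_a)=M(G_a)$ and
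$$\|H_a-G_a\|_*\le2\int_{|u|>t}(1+u^2)\,dG_a .$$
Let $t=t_K\to\infty$ so slowly that both supports lie in $\{|u|\le B_K\}$ with $B_K=o(\Lambda)$.

Lemma 2 now gives distributions $H_0',H_1'$ on $\mathcal C\cap\{|u|\le\Lambda D^p\}$. They have equal moments up to degree $D$, and $\|H_a'-G_a\|_*\to0$. Under prior $a$, draw $z_j=(u_j,r_j)$ independently from $H_a'$ and set $(\pi_j,\rho_j)=\tau_Kz_j$, with $\beta_j=0$ if $u_j=0$. Then $|\pi_j|\le c_0\sqrt{D/m}$. By Lemma 4, the two marginal laws of the data are within $1/K$ in total variation.

Couple each $z_j$ maximally with a draw $\tilde z_j$ from $G_a$, independently across $j$. Then
$$\mathbb E\big[(1+u_j^2+\tilde u_j^2)\mathbf 1\{z_j\ne\tilde z_j\}\big]\le\|H_a'-G_a\|_*\to0 .$$
Markov's inequality and the law of large numbers for the $\tilde z_j$ give $K^{-1}\sum_ju_j^2\to^p1$. They also show that the empirical law of the $z_j$ converges weakly to $G_a$ in probability.

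Hence there are parameter sets $\Theta_{a,K}$, with prior probability tending to one, on which $\mu^2/s_K\to1$ and $G_\theta\Rightarrow G_a$ uniformly. Averaging over the priors yields
$$\inf_{\Theta_{1,K}}\mathbb E_\theta\psi_K-\sup_{\Theta_{0,K}}\mathbb E_\theta\psi_K\le1/K+o(1).$$
Choosing parameters within $1/K$ of the infimum and the supremum proves the first claim.

If $T$ were learnable with $T(G_0)\ne T(G_1)$, rejecting when the estimate is closer to $T(G_1)$ would contradict that claim. $\Box$

**Lemma 2.** *Let $H_0,H_1\in\mathcal G$ be supported in $\{|u|\le B\}$, with $M(H_0)=M(H_1)$. Let $\Lambda\ge2B$. There are distributions $H_0',H_1'$ on $\mathcal C\cap\{|u|\le\Lambda D^p\}$ that have equal moments up to degree $D$ and satisfy $\|H_a'-H_a\|_*\le CB/\Lambda$.*

**Proof of Lemma 2.** Note that $B\ge1$. Give the continuous functions on the compact set $\mathcal C\cap\{|u|\le\Lambda D^p\}$ the norm $\|q\|=\max|q|/(1+u^2)$. Let $q$ be a polynomial in $(u,r)$ of degree at most $D$, and let $q_2$ collect its terms of degree at most two.

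Every point of $\mathcal C$ has the form $(u,\beta u)$ with $|\beta|\le1$. Lemma 3, applied to $t\mapsto q(t,\beta t)$, gives $|q-q_2|\le C\|q\||u|^3/\Lambda$ on both supports. Since $q_2$ has the same integral under $H_0$ and $H_1$, and $\int|u|^3dH_a\le B$,
$$\Big|\int q\,d(H_1-H_0)\Big|\le\varepsilon\|q\|,\qquad\varepsilon=CB/\Lambda .$$

The Hahn–Banach and Riesz theorems provide a signed measure $\nu$ on the compact set with $\|\nu\|_*\le\varepsilon$ and $\int q\,d\nu=\int q\,d(H_1-H_0)$ for all such $q$. Taking $q=1$ shows that its positive and negative parts $\nu^+$ and $\nu^-$ have a common mass $\eta\le\varepsilon$. Set
$$H_0'=\frac{H_0+\nu^+}{1+\eta},\qquad H_1'=\frac{H_1+\nu^-}{1+\eta}.$$
Their moments agree up to degree $D$, and $\|H_a'-H_a\|_*\le\varepsilon+2\eta\le3\varepsilon$. $\Box$

**Lemma 3.** *Let $\Lambda\ge1$, and let $g$ be a real polynomial of degree at most $D$. Suppose $|g(t)|\le1+t^2$ on $[-\Lambda D,\Lambda D]$ if $p=1$, or on $[0,\Lambda D^2]$ if $p=2$. Then its quadratic Taylor polynomial $g_2$ at zero satisfies $|g(t)-g_2(t)|\le C|t|^3/\Lambda$ for $|t|\le\Lambda/2$.*

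**Proof of Lemma 3.** Assume $g\not\equiv0$. Put $A=\Lambda^{1/p}D$ and
$$Q(\zeta)=\frac{g(\zeta^p)}{(\zeta+\mathrm i)^{2p}} .$$
Since $1+x^{2p}\le(1+x^2)^p$, we have $|Q|\le1$ on $[-A,A]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ bounded by one on $[-A,A]$ is bounded by $(2|x|/A)^k$ at real $|x|>A$. Applying this to $g(x^p)/(1+A^2)^p$ gives $|Q(x)|\le(2|x|/A)^{pD}$ for $|x|>A$.

The function $Q$ is rational and has no pole in the closed upper half-plane. So $\log|Q|$ is bounded there by the Poisson integral of its values on the real line, as can be checked factor by factor. Let $\mathrm{Im}\,\zeta>0$ and $|\zeta|\le A/D$. As $D\ge2$, we have $|x-\zeta|\ge|x|/2$ whenever $|x|>A$. Therefore
$$\log|Q(\zeta)|\le\int_{|x|>A}\frac{\mathrm{Im}\,\zeta}{|x-\zeta|^2}\,pD\log\frac{2|x|}A\,dx\le8pA\int_A^\infty\frac{\log(2x/A)}{x^2}\,dx=8p(1+\log2).$$

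Thus $|g(\zeta^p)|\le C(1+\Lambda^{1/p})^{2p}\le C\Lambda^2$. By conjugation and continuity, this holds for all $|\zeta|\le\Lambda^{1/p}$. Hence $|g|\le C\Lambda^2$ on the complex disc of radius $\Lambda$. Cauchy's estimates bound the $k$th coefficient of $g$ by $C\Lambda^{2-k}$. Summing over $k\ge3$ proves the lemma. $\Box$

**Lemma 4.** *Let $F_0,F_1$ be distributions of $(\pi,\rho)$ on $\mathcal C\cap\{|\pi|\le c_0\sqrt{D/m}\}$ with equal moments up to degree $D$. Draw the parameters of at most $K$ groups independently from $F_a$, and generate their data from the binary or the Gaussian model. The marginal laws of these data for $a=0$ and $a=1$ are within $1/K$ in total variation.*

**Proof of Lemma 4.** Consider one group, and take densities with respect to its law at $(\pi,\rho)=0$. The $L^2$ inner product of the densities at $z$ and $\tilde z$ is $(1+z'\tilde z)^m$ in the binary model and $\exp(mz'\Omega^{-1}\tilde z)$ in the Gaussian model. The squared $L^2$ distance between the two mixture densities is the integral of this kernel against $(F_0-F_1)^{\otimes2}$.

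Expand the kernel in powers. Terms of order $k\le D$ integrate to zero, which settles the binary case with $D=m$. In the remaining cases $D\ge2\log K$, and the term of order $k>D$ is bounded in absolute value by
$$\frac{(2D/49)^k}{k!}\le\Big(\frac{2e}{49}\Big)^k\le e^{-2k}.$$
The squared distance is thus at most $4\sum_{k>D}e^{-2k}\le e^{-2D}\le K^{-4}$. The total variation distance is at most $K^{-2}$ for each group, and it is subadditive over independent groups. $\Box$

**Proof of Lemma 1.** If $n=0$, the error is at most $\sigma/\sqrt m$ and $d<6$, so both bounds hold. Let $n\ge1$ and drop the index $j$.

Each block mean has variance at most $6n\sigma^2/m=L^2/100$. Put $\Delta=|\tilde\lambda-\lambda|/L$. At least $n$ of the $2n-1$ pilot means are at least as far from $\lambda$ as their median. So $\Delta^{2n}$ is bounded by the sum, over sets of $n$ pilot blocks, of the products of their squared errors in units of $L$. Independence gives
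$$\mathbb E\Delta^{2n}\le\binom{2n-1}n100^{-n}\le25^{-n}.\tag{5}$$

Let $x=(\lambda-c)/L$ and $\bar\Delta=\max\{1,\Delta\}$. We claim that $|x|\le\bar\Delta$. This is clear if $c=\tilde\lambda$. Otherwise $c=L>\tilde\lambda$ and $\lambda\ge0$, so either $-1\le x\le0$ or $0<x\le\Delta$.

We have $|g(t)|\le|t|$, so $P=J_ng$ is bounded by one on $[-1,1]$. Bernstein's lemma bounds such a polynomial by $\varrho^n$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. For $\varrho=1+\sqrt2$, this ellipse contains the unit disc. Cauchy's estimates then give
$$\sum_k|a_k|\le(n+1)(1+\sqrt2)^n\le5^n .$$

*Bias.* Given the pilot blocks, $\hat f-f(\lambda)$ has mean $L\{P(x)-g(x)\}$. On the event $|x|>1$, this is at most $2L\,5^n\Delta^{2n}$ in absolute value. By (5), that event contributes at most $2L5^{-n}\le CL/n^2$.

On the event $|x|\le1$, we use (4). The total bias is then at most $CL/n$. In the nonnegative version $c\ge L$, so $1-x^2\le2(1+x)\le2\lambda/L$. The total bias is then at most $C(\sqrt{\lambda L}/n+L/n^2)$.

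*Variance.* Given the pilot blocks, the factors $(\bar W_l-c)/L$ are independent, with second moments at most $x^2+1/100\le2\bar\Delta^2$. The conditional $L^2$ norm of $\hat f-f(\lambda)$ is therefore at most
$$L\bar\Delta+L5^n(\sqrt2\,\bar\Delta)^n\le2L(8\bar\Delta)^n .$$
By (5), $\mathrm{Var}(\hat f)\le8L^264^n$. The groups are independent and $\sqrt K\ge e^{3n}$. Hence the standard deviation of $\widehat F$ is at most $3L(8/e^3)^n\le CL/n^2$.

Finally, $n\ge d/12$ gives $L/n\le C\sigma/\sqrt{md}$ and $L/n^2\le C\delta$. Averaging the biases and using $K^{-1}\sum_j\sqrt{\lambda_j}\le\sqrt{\bar\lambda}$ completes the proof. $\Box$

**Proof of Theorem 2.** (a) The matrix $\widehat S/\tau^2$ is unbiased for the second-moment matrix of $G_\theta$. Each entry of $\widehat S-\mathbb E\widehat S$ is a linear form in the errors plus a sum of products of errors from distinct observations. Their variances are at most $C\tau^2/N$ and $CK/N^2$. Each entry of $\widehat S/\tau^2$ thus has variance at most $C(1/\mu^2+K/\mu^4)\to0$.

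Likewise, $(\bar X,\bar Y)/\tau$ is unbiased for the mean of $G_\theta$, with variances at most $1/\mu^2$. All these moments are bounded by one in absolute value, and the claim follows.

(b) Take a sequence approaching $G\in\mathcal G_T$ at strength $s_K$. Put $\omega=\sqrt{K/(\mu^2d^\gamma)}\to0$. Since $d\le\log K$, part (a) applies.

Let $\mathcal T=\mathbb R^2$ for unknown signs and $\mathcal T=\{t:t_1\ge|t_2|\}$ for known signs. For nonzero $t\in\mathcal T$, the variables $W_{ji}=t'V_{ji}/|t|$ have variance at most 2. Their means satisfy $|\lambda_j|\le\sqrt2|\pi_j|$ and are nonnegative when the signs are known.

Apply Lemma 1 to $f(\lambda)=\cos(|t|\lambda)/|t|$ and $f(\lambda)=\sin(|t|\lambda)/|t|$. This gives an estimator $\hat\phi(t)$ of $\phi(t)=K^{-1}\sum_je^{\mathrm i(t_1\pi_j+t_2\rho_j)}$. It is jointly measurable in $t$ and the data, and
$$\mathbb E|\hat\phi(t)-\phi(t)|\le C|t|\tau(\omega+\sqrt\omega).\tag{6}$$

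Write $\phi_H$ for the characteristic function of $H$, and set
$$\ell(H)=\int_{\mathcal T}|\hat\phi(t/\hat\tau)-\phi_H(t)|\,e^{-|t|^2}dt .$$
Fix a countable dense subset of $\mathcal G_T$. Let $\widehat G$ be its first element at which $\ell$ is within $1/K$ of the infimum over that subset.

On the event $\tau/2\le\hat\tau\le2\tau$, a change of variables gives
$$\int_{\mathcal T}|(\hat\phi-\phi)(t/\hat\tau)|\,e^{-|t|^2}dt\le4\tau^2\int_{\mathcal T}|(\hat\phi-\phi)(t)|\,e^{-\tau^2|t|^2/4}dt .$$
By (6), the right side has expectation at most $C(\omega+\sqrt\omega)$. Moreover, $|\phi(t/\hat\tau)-\phi_{G_\theta}(t)|\le\sqrt2|t||\tau/\hat\tau-1|$, and $\phi_{G_\theta}\to\phi_G$ pointwise. Therefore $\ell(G)\to^p0$. Since $\ell$ is weakly continuous, $\ell(\widehat G)\le\ell(G)+1/K$, and so
$$\int_{\mathcal T}|\phi_{\widehat G}-\phi_G|\,e^{-|t|^2}dt\le2\ell(G)+1/K\to^p0 .$$

It remains to check that convergence in this distance implies weak convergence. The set $\mathcal G$ is tight. Any subsequential limit $H$ is supported on $\mathcal C$ and has $\phi_H=\phi_G$ on $\mathcal T$. With unknown signs this gives $H=G$ at once. With known signs, $t'z$ has the same law under $H$ and $G$ for each $t\in\mathcal T$. The Laplace transforms of the nonnegative vector $(u+r,u-r)$ then agree, and again $H=G$.

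Thus $\widehat G\Rightarrow G$ in probability, and $T(\widehat G)\to^pT(G)$. $\Box$

**Proof of Corollary 1.** Weak convergence within $\mathcal G$ makes $u^2$ uniformly integrable, because all second moments equal one. Hence $T_w$ is continuous on its domain, and Theorem 2(b) gives the last statement. If $w(u)=a_1u+a_2u^2$, then $T_w$ is a ratio of affine functions of $M$ with a positive denominator, and Theorem 2(a) applies.

Otherwise $w(u)/u$ is not affine, so it has a nonzero second divided difference. That is, there are admissible nonzero points $u_1,u_2,u_3$ and numbers $c_1,c_2,c_3$ with
$$\sum_kc_k=\sum_kc_ku_k=0,\qquad\sum_kc_kw(u_k)/u_k\ne0 .$$
For small $\varepsilon>0$, let $G_\pm$ put mass $\varepsilon$ on each point $(u_k,\pm\varepsilon c_k)$. Put the remaining mass on $(u_4,0)$, with $u_4>0$ chosen so that $\int u^2dG_\pm=1$. Then $G_\pm\in\mathcal G$ and $M(G_+)=M(G_-)$, while $T_w(G_+)=-T_w(G_-)\ne0$. By Theorem 1, $T_w$ is not learnable.

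With unknown signs, positivity of $w$ on both sides of zero forces $a_1=0$. $\Box$

**Lemma 5.** *With unknown signs, every $G\in\mathcal G$ satisfies $|\beta_{\rm LATE}-b|\le h\cdot\mathrm{cv}$. Conversely, let $h>0$, $b^2+h^2\le1$ and $|l|<1$. Then some finitely supported $G\in\mathcal G$ has $M(G)=(0,0,b,b^2+h^2)$, $\beta_{\rm LATE}=l$ and $\mathrm{cv}=|l-b|/h$.*

**Proof of Lemma 5.** Let $a=\int|u|\,dG$. Since $\int u(r-bu)\,dG=0$, the Cauchy–Schwarz inequality gives
$$a|\beta_{\rm LATE}-b|=\Big|\int(\mathrm{sgn}(u)-au)(r-bu)\,dG\Big|\le h\sqrt{1-a^2}.$$
Dividing by $a$ proves the inequality.

For the converse we may assume $l\ge b$, after changing the sign of $r$ if necessary. Let $\xi$ take the values $1$ and $b-h^2/(1-b)\ge-1$, with mean $b$. Its variance is $h^2$. Put
$$\zeta=1+\frac{(l-b)(\xi-b)}{h^2}\ge\frac{1-l}{1-b}>0 .$$
Then $\mathbb E\zeta=1$ and $\mathbb E\zeta\xi=l$. Write $q^2=\mathbb E\zeta^2=1+(l-b)^2/h^2$.

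With an independent fair sign $\epsilon$, define $G$ by
$$\int\varphi\,dG=\mathbb E\Big[\frac{\zeta^2}{q^2}\,\varphi\Big(\frac{\epsilon q}\zeta,\frac{\epsilon q\xi}\zeta\Big)\Big].$$
This is a mean-zero distribution on $\mathcal C$. The integrals of $u^2$, $ur$ and $r^2$ are $1$, $b$ and $b^2+h^2$. The integrals of $|u|$ and $\mathrm{sgn}(u)r$ are $1/q$ and $l/q$. $\Box$

**Proof of Theorem 3.** (a) *Upper bound.* Let $A=K^{-1}\sum_j|\pi_j+\rho_j|$ and $B=K^{-1}\sum_j|\pi_j|$. Since $|\beta_j|\le1$, we have $A=(1+\beta_{\rm LATE})B$. Estimate $A$ and $B$ by Lemma 1, applied to $X+Y$ and to $X$.

Let $\hat\beta$ be the smallest minimizer of $|\widehat A-(1+\beta)\widehat B|$ over $[-1,1]$. Comparing with $\beta=\beta_{\rm LATE}$ gives
$$B|\hat\beta-\beta_{\rm LATE}|\le2|\widehat A-A|+4|\widehat B-B| .$$
As $B\ge\tau/\sqrt{1+\kappa^2}$, the risk is at most $C\sqrt{(1+\kappa^2)K/(d\mu^2)}$. It is also at most 2.

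*Lower bound.* Take $H_\pm$ from Lemma 5 with $b=0$, $h=1$ and $l=\pm1/2$. They satisfy $\int\mathrm{sgn}(u)r\,dH_\pm=\pm1/\sqrt5$. Apply Lemma 2 with a sufficiently large absolute constant $\Lambda$. The resulting $H_\pm'$ have equal moments up to degree $D$, and
$$\pm\int\mathrm{sgn}(u)r\,dH_\pm'\ge\tfrac13,\qquad\int u^2dH_\pm'\le1.1 .$$

Put $\tau_0=c_0/(\Lambda\sqrt{mD})$ and $\bar\pi=2\max\{\tau_0,\sqrt{s/N}\}$. Choose $\eta\in(0,1/4]$ with $(1+6\eta)/(1-2\eta)^2\le1+\kappa^2$. Let $K_1=\lceil\eta K\rceil$, which is at most $2\eta K$ for large $K$.

In the first $K_1$ groups, use the binary model with $(\pi_j,\rho_j)=\tau_0(u_j,r_j)$, where the $(u_j,r_j)$ are drawn independently from $H_\pm'$. In the other groups, set $\pi_j=\bar\pi$ and $\beta_j=0$, with independent fair signs as errors. Then $\mu^2\ge s$. By Lemma 4, the marginal laws of the data are within $1/K$ in total variation.

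For large $K$, Markov's and Chebyshev's inequalities show that the event
$$E_\pm=\Big\{\sum_{j\le K_1}u_j^2\le11K_1,\quad\pm\sum_{j\le K_1}\mathrm{sgn}(u_j)r_j\ge K_1/4\Big\}$$
has probability at least $0.8$ under the corresponding prior. On this event, $\tau^2\le(1+6\eta)\bar\pi^2$ and $(1-2\eta)\bar\pi\le B\le2\bar\pi$. Consequently $\mathrm{cv}\le\kappa$ and $\pm\beta_{\rm LATE}\ge\eta\tau_0/(8\bar\pi)$.

For any estimator and large $K$,
$$\mathbb P_+\{\hat\beta\le0,\ E_+\}+\mathbb P_-\{\hat\beta>0,\ E_-\}\ge1-1/K-0.4\ge1/2 .$$
Thus $R_K(s,\kappa)\ge\eta\tau_0/(32\bar\pi)$. The ratio $\tau_0/\bar\pi$ is at least an absolute constant times $\min\{1,\sqrt{K/(ds)}\}$.

(b) Theorem 2(a) holds along every sequence in $\mathcal P(s_K,\kappa)$. So the expected distance from truncated JIVE to $b$ tends to zero uniformly. Lemma 5 and $h\le1$ give $|b-\beta_{\rm LATE}|\le\kappa$. The constant zero has risk at most one. Hence $\limsup R_K\le\min\{1,\kappa\}$.

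For the reverse inequality, fix $0<l<\min\{1,\kappa\}$. Take $G_0$ and $G_1$ from Lemma 5 with $b=0$, $h=1$ and LATEs $-l$ and $l$. Both have $\mathrm{cv}=l<\kappa$. Sequences approaching them at strength $2s_K$ therefore eventually lie in $\mathcal P(s_K,\kappa)$.

Given an estimator, let $\psi_K$ be $(\hat\beta+l)/(2l)$ truncated to $[0,1]$. Then $|\hat\beta+l|\ge2l\psi_K$ and $|\hat\beta-l|\ge2l(1-\psi_K)$. Along the two sequences supplied by Theorem 1, the risks sum to at least $2l-o(1)$. Letting $l$ increase to $\min\{1,\kappa\}$ finishes the proof. $\Box$

**Proof of Theorem 4.** Choose $l_0'<l_0$ and $l_1'>l_1$ in the same interior. Lemma 5 gives profiles $G_0,G_1$ with $M(G_a)=(0,0,b_*,b_*^2+h_*^2)$, with LATEs $l_0'$ and $l_1'$, and with $\mathrm{cv}<\kappa$. Apply Theorem 1 at strength $2s_K$ to $\psi_K=\mathbf 1\{\sup I_K>l_1\}$. Both resulting sequences eventually lie in $\mathcal P(s_K,\kappa)$.

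Coverage along $\theta_{1,K}$ gives $\mathbb E_{\theta_{1,K}}\psi_K\ge1-\alpha-o(1)$. By Theorem 1, the same bound holds along $\theta_{0,K}$. Coverage along $\theta_{0,K}$ also gives $\inf I_K<l_0$ with probability at least $1-\alpha-o(1)$. When both events occur, $I_K\supset[l_0,l_1]$. $\Box$

### 7.1 Details of the binary model

Code the treatment and the outcome as $\tilde X,\tilde Y\in\{-1,1\}$, and let the instrument $Z$ be a fair sign. For a group with $\pi\ge0$, specify three types.

- Always-takers with outcome $y$ have mass $(1-\pi-\rho y)/4$.
- Never-takers with outcome $y$ have mass $(1-\pi+\rho y)/4$.
- Compliers have mass $\pi$. Their treated outcome has mean $\beta$, and their untreated outcome has mean $-\beta$.

Draw $Z$ independently of types and potential outcomes. Adding over types gives
$$\mathbb P\{\tilde X=x,\ \tilde Y=y\mid Z\}=\tfrac14\{1+Z(\pi x+\rho y)\}.$$
For $\pi<0$, apply the construction to $(-\pi,-\rho)$ and $-Z$.

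In each case a share $|\pi|$ responds to the instrument, and its average effect in 0–1 units is $\beta$. The pair $(X,Y)=(Z\tilde X,Z\tilde Y)$ has law (3) and is independent of $Z$. It is therefore sufficient, and Theorem 1 applies to a researcher who observes the instrument, the treatment and the outcome separately.
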